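# Generalized Majorization-Minimization Can Be Left with No Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Majorization-Minimization (G-MM) lets an optimizer choose among many upper bounds, whereas Majorization-Minimization (MM) insists on one that touches the objective. We show that this freedom can vanish for exponentially many consecutive iterations. For both models for which G-MM was derived, we construct data and an initial point such that exactly one imputation of the latent variables is valid in each iteration, for every progress coefficient. With a sufficiently small stopping tolerance, the resulting lower bounds hold for all bias functions and all sampling schemes.

For Latent Structural SVMs with $n$ examples, $m$ latent values and a fixed number $d\ge2$ of features, the best G-MM algorithm takes $\Theta((nm)^{d-1})$ iterations in the worst case, for $n$ large compared with $d$. MM already attains this order. For $k$-means on $n$ unweighted points in $\mathbb R^3$, with $k\ge4$ and $n/k$ above an absolute constant, every G-MM algorithm needs $(n/k)^{\Omega(k)}$ iterations in the worst case.

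## 1. Introduction

Models with latent variables usually have non-convex training objectives. Clustering and weakly supervised classification are two familiar examples. The standard algorithms for them, Lloyd's $k$-means method and the Concave-Convex Procedure (CCP) [16], are instances of MM. They impute the latent variables to obtain an upper bound that is tight at the current solution, and then minimize that bound.

Naderi et al. [12] observed that tightness can be dropped. Their G-MM framework accepts any bound that closes at least a fraction $\eta$ of the gap between the previous bound and the objective. One of these valid bounds is then chosen at random or by a bias function. They report better solutions than MM and leave the rate of convergence to future work.

We ask how fast G-MM can be under the best possible choices. There may be exponentially many valid bounds, and their number can only grow as $\eta$ decreases. One might therefore hope that a small $\eta$ and a well-designed bias function always give a short run.

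We show that they do not. We construct instances and initial points on which the set of valid bounds is a *singleton* throughout an exponentially long run, for all $\eta\in(0,1]$ at once. Even a selection rule with unlimited computing power has to follow this run. For Latent Structural SVMs (LS-SVMs) [15] we determine the exact exponent of the worst-case iteration count. For $k$-means we obtain such runs in three dimensions.

The results use the bound families of [12], exact minimization of each bound, and a tolerance that is small relative to the initial objective value. Some restriction on the tolerance is necessary (Section 3).

### 1.1 Related Work

The running time of MM for clustering has been studied extensively. Lloyd's method never repeats a Voronoi partition, so it takes $n^{O(kd)}$ iterations in $\mathbb R^d$ [5]. Arthur and Vassilvitskii [1] gave a superpolynomial lower bound. The closest result to ours is Vattani's bound of $2^{\Omega(k)}$ in the plane [14]. We borrow his idea of a chain of gadgets at geometrically decreasing scales, each of which restarts the next. These proofs follow the touching bound, so they cover only $\eta=1$. Slow examples for CCP on general difference-of-convex objectives [2] also concern the touching bound.

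Hartigan's method moves one point at a time. It has exponentially long runs on the line for a particular order of moves [7], and in unrestricted dimension for every order [6]. Its moves differ from those of G-MM, which may reassign any number of points and pay for bad reassignments with good ones.

For combinatorial local search, there are instances on which every improving sequence is long [9]. Michel and Scott [8] construct one for Max-Cut with a unique improving sequence. In their construction a gadget waits for a completion signal from its successor, and we use this mechanism too. In a constraint problem of Heimann et al. [4], every flip of the unique sequence has the same small gain. We need a similar property, but we cannot choose the interactions between variables freely. They must arise from a few features or from points in $\mathbb R^3$.

Finally, letting each coordinate follow a zigzag function of the preceding one is the idea behind Nesterov's Chebyshev–Rosenbrock functions [3].

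## 2. Optimization Framework

### 2.1 Bound Construction

In both models a configuration $z=(z_1,\dots,z_n)$ of latent values defines a bound $b_z$, and the objective is $F=\min_z b_z$. For $k$-means, $w=(\mu_1,\dots,\mu_k)$ and
$$b_z(w)=\sum_{i=1}^n\|x_i-\mu_{z_i}\|^2 .$$
For an LS-SVM with feature map $\phi$, loss $\Delta$ and $\lambda>0$,
$$b_z(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\Big(\max_{y,z'}\big(w\cdot\phi(x_i,y,z')+\Delta(y,y_i)\big)-w\cdot\phi(x_i,y_i,z_i)\Big).$$

G-MM takes an initial point $w_0$, a progress coefficient $\eta\in(0,1]$ and a tolerance $\epsilon>0$. It sets $v_0=F(w_0)$. Iteration $t\ge1$ is as follows.

1. Select $b_t$ from $\mathcal B_t=\{b_z: b_z(w_{t-1})\le v_{t-1}\}$.
2. Set $w_t=\arg\min_w b_t(w)$.
3. Set $d_t=b_t(w_t)-F(w_t)$ and $v_t=b_t(w_t)-\eta d_t$.
4. Stop if $d_t<\epsilon$.

A touching bound is always valid, so MM is one possible selection rule for every $\eta$.

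### 2.2 Forced Runs

We call an instance with an initial point **forced for $T$ iterations at tolerance $\epsilon_0$** if, for all $\eta\in(0,1]$ and $\epsilon\in(0,\epsilon_0]$, G-MM stops after exactly $T$ iterations and each of $\mathcal B_1,\dots,\mathcal B_T$ has one element.

A *single change* alters one latent variable. It suffices to examine such changes.

**Lemma 1.** *Let $z^0,\dots,z^T$ be configurations whose bounds have unique minimizers $w^0,\dots,w^T$. Suppose that for each $t<T$:*

- *$z^{t+1}$ results from $z^t$ by a single change, which lowers the value of the bound at $w^t$ by some $G_t>0$;*
- *every other single change to $z^t$ raises that value by more than $G_t$.*

*Suppose also that no single change to $z^T$ lowers the value at $w^T$. Then the instance with $w_0=w^0$ is forced for $T$ iterations at tolerance $\min_tG_t$.*

## 3. Running Time of G-MM

We state the results here, describe the instances in Section 4, and give all proofs in the appendix.

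Consider LS-SVMs with $d\ge2$ features, $n\ge d-1$ examples and $m\ge2$ latent values. Put
$$\kappa=\frac{n(m-1)}{d-1}.$$

**Theorem 1.** *If $\kappa\ge12$, then for every $\lambda>0$ there is such an LS-SVM, with two labels and the 0-1 loss, and an initial point, that is forced for at least $(\kappa/12)^{d-1}$ iterations at tolerance $(nm)^{-O(d)}$.*

**Theorem 2.** *On every LS-SVM of this size, from every initial point and for every $\epsilon>0$, CCP with ties broken toward the smallest latent value stops within $3(3\kappa)^{d-1}$ iterations.*

Hence the worst-case iteration counts of MM and of the best G-MM algorithm differ by at most a factor $2^{O(d)}$. For fixed $d$, both are $\Theta((nm)^{d-1})$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $k\ge4$ and $n\ge Ck$, there is a $k$-means instance with at most $n$ points in $\mathbb Z^3$, counted with multiplicity, and an initial point, that is forced for at least*
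$$\Big(\frac n{Ck}\Big)^{(\lfloor k/2\rfloor-1)/5}$$
*iterations at tolerance $1$. The coordinates have $O(k\log n)$ bits.*

Taking $n=32Ck$ gives $2^{\Omega(n)}$ iterations. For large $n$ and $4\le k\le\sqrt n$, Theorem 3 and the upper bound of [5] show that the best G-MM algorithm has worst-case iteration count $n^{\Theta(k)}$ in $\mathbb R^3$.

The proofs use only that each new bound is strictly lower than its predecessor at the current solution. They therefore also cover adaptive choices of $\eta$, and incremental methods in the style of Neal and Hinton [13] that improve some of the hard assignments in each step.

A small relative tolerance is unavoidable. As in [12], we have $b_{t+1}(w_{t+1})\le b_t(w_t)-\eta d_t$, so every run stops within $1+(F(w_0)-\inf F)/(\eta\epsilon)$ iterations.

## 4. Derived Hard Instances

Both instances are built from *switches*, which are either off or on. A *conveyor* is a list of $M$ switches of which the first $p$ are on, and $p$ is its *position*. A *forward pass* takes $p$ from $0$ to $M$ one step at a time. A *backward pass* takes it back.

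For a constant $H$ such that $2H$ divides $M$, the *height* $\operatorname{ht}(p)$ is the distance from $p$ to the nearest multiple of $2H$. During a pass the height repeatedly rises from $0$ to $H$ and falls again. Each rise and each fall will cause a full pass of the next conveyor.

The conveyors work at exponentially different scales. A typical gain at a large scale would let G-MM pay for rearranging all the much smaller conveyors. Every flip must therefore have a gain below the *smallest* scale, each time that it occurs and in both directions.

### 4.1 Latent Structural SVM

Let $L=d-1$ and $H=3$. Let $M$ be the largest multiple of $6$ not exceeding $\lfloor n/L\rfloor(m-1)$. Then $M\ge\max(6,\kappa/4)$. We use $L$ conveyors, with positions $p_1,\dots,p_L$ that start at zero.

**Schedule:** The run is one forward pass of conveyor 1, with the following interruptions. When a step of conveyor $i<L$ raises its height to $2$, it waits for a forward pass of conveyor $i+1$. When a step lowers its height to $1$, it waits for a backward pass of conveyor $i+1$.

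**Switches:** Put $\alpha_L=\beta_L=r_{L+1}=0$, and for $i=L,\dots,1$ define
$$r_i=\beta_i+Mr_{i+1}+2,\qquad \alpha_{i-1}=\frac{r_i^2+\beta_i^2+2}{r_i},\qquad \beta_{i-1}=\sqrt{\alpha_{i-1}^2+M\alpha_{i-1}r_i}. \tag{1}$$
For $1\le i\le L$, let $Q_i(p)$ be $-\beta_i,\ 0,\ \alpha_i,\ \alpha_i+\beta_i$ when $\operatorname{ht}(p)$ is $0,1,2,3$ respectively. Let $q_{ij}=Q_i(j)-Q_i(j-1)$. Switch $j$ of conveyor $i$ receives the vector
$$u_{ij}=r_ie_i+q_{ij}e_{i+1}\in\mathbb R^L,$$
where the second term is absent for $i=L$.

Let $U$ be the sum of the vectors of the switches that are on. The *field* of a switch $s$ is
$$\psi_s=h_s+u_s\cdot U ,$$
where the constant $h_s$ is chosen in Appendix B. In the final instance, a positive field means that the switch prefers to be on, and a negative field that it prefers to be off.

**Examples:** Pad the end of each conveyor with dummy switches, which have $u_s=0$ and $h_s=-3$ and always stay off. Cut the padded list into $\lfloor n/L\rfloor$ blocks of $m-1$ consecutive switches. Add blocks of dummies until there are $n$ blocks in total.

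Each block $x=(s_1,\dots,s_{m-1})$ is an example with label $+1$. Its latent value $z\in\{0,\dots,m-1\}$ says that exactly its first $z$ switches are on. With $\Lambda=2\sum_s|h_s|$, define features in $\mathbb R^L\times\mathbb R$ by
$$\phi(x,-1,z)=0,\qquad \phi(x,+1,z)=c\Big[\big(0,\Lambda/n\big)+\sum_{a\le z}\big(u_{s_a},\,h_{s_a}/\Lambda\big)\Big], \tag{2}$$
where $c>0$ is chosen so that $\max\|\phi\|^2=\lambda/2$.

### 4.2 $k$-means Clustering

Here a switch is a data point close to the bisector of two centers. Centroids depend nonlinearly on the assignment, so the gains have to be tuned separately for each situation in which a point flips.

To keep the number of situations small, we place two *relay* switches between consecutive conveyors. The relay $R_i$ requests a pass and the relay $K_i$ acknowledges it, as in the four-phase handshake of asynchronous circuits.

Let $L=\lfloor k/2\rfloor-1$, $H=1004$ and $M=2HJ$ for an integer $J\ge1$. For a large integer constant $C_0$, put
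$$\theta=C_0M,\qquad N=\theta^4,\qquad \ell_i=\theta^{-i}.$$

**Schedule:** There are conveyors $1,\dots,L$ and relays $R_i,K_i$ for $0\le i\le L$. We write $\sigma_i,\tau_i\in\{0,1\}$ for the states of $R_i,K_i$. Initially only $R_0$ is on, and $R_0,K_0$ never flip.

The run is one forward pass of conveyor 1, with the following interruptions. When a step of conveyor $i$ raises its height to $H-2$, it waits for the *call*

> turn $R_i$ on; run a forward pass of conveyor $i+1$; turn $K_i$ on.

When a step lowers its height to $2$, it waits for the call

> turn $R_i$ off; run a backward pass of conveyor $i+1$; turn $K_i$ off.

For $i=L$ the inner pass is omitted. Positions of height $2$ or $H-2$ are *gates*. Each gate starts a call in exactly one of the two directions of travel.

**Ladder:** Heights correspond to the vertices of a fixed path in $\mathbb R^2$. Put
$$\rho_R=(1,2),\qquad\rho_K=(1,1),\qquad\rho=\rho_R+\rho_K,\qquad\bar\gamma=(-10,9)/1000 .$$
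Choose $\omega$ of length $10^{-3}$ orthogonal to $2\bar\gamma+\rho$. Define $\beta>0$ and $r>1/2$ by
$$\beta^2=\|\bar\gamma\pm\omega\|^2+(\bar\gamma\pm\omega)\cdot\rho=0.007182,\qquad r^2+\beta^2=r. \tag{3}$$
Then $0.084<\beta<0.085$ and $0.99<r<1$.

The *outer edges* are $\gamma_1=\gamma_{H-1}=(\beta,0)$ and $\gamma_2=\gamma_H=(0,\beta)$. The *middle edges* are $\gamma_a=\bar\gamma+(-1)^a\omega$ for $3\le a\le H-2$. Define $P_0,\dots,P_H$ by $P_2=0$ and $P_a-P_{a-1}=\gamma_a$. Then $P_{H-2}=(-10,9)$, and for all $a$,
$$\|\gamma_a\|\le\beta,\qquad \rho_R\cdot\gamma_a\ge0.005,\qquad -1.1\le\rho_K\cdot P_a\le0.1 . \tag{4}$$

**Points:** Let $f_i=e_2$ for odd $i$ and $f_i=e_3$ for even $i$. Define *anchors* in $\mathbb R^3$ by $B_0=0$ and
$$A_{i+1}=B_i+2\ell_ie_1\quad(0\le i\le L),\qquad B_i=A_i+2r\ell_if_i\quad(1\le i\le L).$$
Each of these $2L+2$ anchors has its own cluster, which always contains $N$ copies of $B_i$ or $\theta N$ copies of $A_i$ respectively. If $k$ is odd, add a singleton cluster at $-100e_1$.

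*Gadget $i$* consists of all anchors and switches with index $i$. Within gadget $i$, we identify $(a,b)\in\mathbb R^2$ with $ae_1-bf_{i+1}$, which is orthogonal to $f_i$.

For each position $p$ we will choose a vector $Q_i(p)\in\mathbb R^2$ close to $P_{\operatorname{ht}(p)}$. Put $q_{ij}=Q_i(j)-Q_i(j-1)$. The switches of gadget $i$ are as follows.

| Switch $x$ | Anchor $X$ when off | Anchor $Y$ when on | Base point $\bar x$ |
|---|---|---|---|
| conveyor point $x_{ij}$ | $A_i$ | $B_i$ | $B_i-\ell_i(rf_i+q_{ij})$ |
| $R_i$ | $B_i$ | $A_{i+1}$ | $B_i+\ell_i\rho_R$ |
| $K_i$ | $B_i$ | $A_{i+1}$ | $B_i+\ell_i\rho_K$ |

Each base point is equidistant from $X$ and $Y$. The data point and its field are
$$x=\bar x+\frac{h_x\ell_i^2}{N}\,\frac{Y-X}{\|Y-X\|^2},\qquad \psi_x=\frac N{2\ell_i^2}\big(\|x-\mu_X\|^2-\|x-\mu_Y\|^2\big), \tag{5}$$
where $\mu_X,\mu_Y$ are the current centroids. The numbers $h_x$ and the vectors $Q_i(p)$ are chosen in Appendix C.

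## 5. Conclusion

Relaxing the touching constraint can leave G-MM with exactly the choices of MM along an exponentially long run. In the worst case, it does not improve the exponent of the iteration count for LS-SVMs. For $k$-means in $\mathbb R^3$ with $4\le k\le\sqrt n$, it improves the exponent by at most a constant factor.

Our instances are finely tuned, and they do not contradict the benefits of G-MM observed on real data. We leave open whether exponentially long forced runs exist for $k$-means in the plane, and what the best constant in the exponent of Theorem 3 is.

# Appendix

## A. Forced Runs

*Proof of Lemma 1.* For fixed $w$, the effects on $b_z(w)$ of changing different latent variables add up. Let $t<T$. Any $z\notin\{z^t,z^{t+1}\}$ involves at least one change that costs more than $G_t$, and at most one change that gains $G_t$. Hence $b_z(w^t)>b_{z^t}(w^t)$.

It follows that $F(w^t)=b_{z^{t+1}}(w^t)$. Moreover, $b_{z^{t+1}}$ is the only valid bound for any threshold in $[F(w^t),\,b_{z^t}(w^t))$. The threshold $v_0$ lies in this interval for $t=0$. So does $v_t$ for $t\ge1$ whenever $b_t=b_{z^t}$, because $\eta\in(0,1]$.

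By induction, $\mathcal B_t=\{b_{z^t}\}$ and $w_t=w^t$ for $1\le t\le T$. Finally, $d_t=G_t$ for $t<T$ and $d_T=0$. ∎

## B. Latent Structural SVM

**Lemma 2.** *The constants $h_{ij}$ can be chosen so that the following holds in every state of the schedule. The next switch to flip, if any, has field $1$ if it is off and $-1$ if it is on. Every other switch has field at most $-3$ if it is off and at least $3$ if it is on.*

*Proof.* Dummies satisfy the claim by definition. Introduce a fictitious conveyor 0 that stays at height 2, with $Q_0=\alpha_0$, and put $p_{L+1}=0$. Up to an additive constant that we control through $h_{ij}$,
$$\psi_{ij}=\underbrace{r_iQ_{i-1}(p_{i-1})}_{\text{parent}}+\underbrace{\sum_{l\le p_i}(r_i^2+q_{ij}q_{il})}_{\text{own}}+\underbrace{q_{ij}r_{i+1}p_{i+1}}_{\text{child}} .$$

*Fields at the flips.* Switch $(i,j)$ turns on with the parent at height 2 and $p_i=j-1$. It turns off with the parent at height 1 and $p_i=j$.

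For a step between heights 1 and 2, the child is at position $0$ when the step is taken upward and at $M$ when it is taken downward. For the other steps, the child has the same position in both directions.

So the field is the same whenever the switch turns on, and we choose $h_{ij}$ to make it $1$. When the switch turns off, the field is therefore
$$1-r_i\alpha_{i-1}+r_i^2+\begin{cases}\alpha_i^2+M\alpha_ir_{i+1}&\text{for a step between heights 1 and 2,}\\ \beta_i^2&\text{otherwise.}\end{cases}$$
By (1), this equals $-1$ in both cases.

*Other switches that are off.* Suppose that $j>p_i$ and that $(i,j)$ is not next. Compare the present state with one in which this switch turns on. Since $p_i<M$, the parent is not at height 3. Using $|q_{il}|\le\beta_i$, we find:

- The parent term is unchanged if the parent is at height 2. Otherwise it is lower by at least $r_i\alpha_{i-1}\ge r_i^2$.
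- The own term is unchanged if $j=p_i+1$. Otherwise it is lower by at least $r_i^2-\beta_i^2$.
- The child term differs by at most $\beta_iMr_{i+1}$.

By (1), $r_i^2-\beta_i(\beta_i+Mr_{i+1})\ge2r_i\ge4$. So the field is at most $-3$ unless the parent is at height 2 and $j=p_i+1$.

In that remaining case, conveyor $i$ is in a forward pass and is waiting for its child. There are two possibilities:

- Its height has just risen to 2. Then $q_{ij}=\beta_i$, and the child has not yet reached $M$.
- Its height has just fallen to 1. Then $q_{ij}=-\beta_i$, and the child has not yet reached $0$.

Either way, the child term is lower by at least $\beta_ir_{i+1}\ge r_{i+1}^2\ge4$.

*Other switches that are on.* Suppose that $j\le p_i$ and that $(i,j)$ is not next. Compare with a state in which it turns off. Since $p_i>0$, the parent is not at height 0. The same three estimates, with "higher" in place of "lower", give a field of at least $3$ unless the parent is at height 1 and $j=p_i$.

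In that case, conveyor $i$ is waiting during a backward pass. Either $q_{ij}=-\beta_i$ and the child has not yet reached $M$, or $q_{ij}=\beta_i$ and the child has not yet reached $0$. The child term is then higher by at least $4$. ∎

*Proof of Theorem 1.* In every state of the schedule, the switches that are on form a prefix of each block. So each state is a latent configuration $z$, and each flip is a single change. By (2),
$$W:=\sum_i\phi(x_i,+1,z_i)=c\Big(U,\ \Lambda+\sum_{s\text{ on}}h_s/\Lambda\Big).$$

The label $-1$ contributes the value $1$ to each loss-augmented maximum. Thus
$$b_z(w)\ge\frac\lambda2\|w\|^2+1-\frac{w\cdot W}{n}.$$
The right side is uniquely minimized at $w_z=W/(\lambda n)$. At that point all scores have absolute value at most $\max\|\phi\|^2/\lambda=1/2$, so equality holds. Hence $w_z$ is the unique minimizer of $b_z$.

Turning a switch $s$ on lowers the bound at $w_z$ by
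$$\frac{c^2}{\lambda n^2}\Big(\psi_s+\frac{h_s}{\Lambda^2}\sum_{s'\text{ on}}h_{s'}\Big),$$
and turning it off raises the bound by the same expression. The second term in the parentheses has absolute value at most $1/4$.

Measure values in units of $c^2/(\lambda n^2)$. By Lemma 2, the scheduled change gains between $3/4$ and $5/4$. Any other single change flips at least one unscheduled switch, so it costs at least $11/4-5/4>5/4$. Lemma 1 applies.

A pass of conveyor $i<L$ causes $M/3$ passes of conveyor $i+1$. Hence
$$T\ge M(M/3)^{L-1}\ge(\kappa/12)^{d-1}.$$

It remains to bound the tolerance. From (1), $\alpha_{i-1}\le3r_i$, $\beta_{i-1}\le Mr_i$ and $r_{i-1}\le3Mr_i$. Since $M\le nm$, the bracket in (2) has norm at most $(nm)^{O(d)}$. Therefore $c^2/(\lambda n^2)\ge(nm)^{-O(d)}$. ∎

*Proof of Theorem 2.* If CCP does not stop in iteration $t$, then $b_{t+1}(w_{t+1})\le F(w_t)<b_t(w_t)$. So no configuration is used twice. It suffices to count the configurations of the form $z_i=\arg\max_z w\cdot\phi(x_i,y_i,z)$.

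Rescaling $w$ by a positive number, we may assume that $w_d\in\{-1,0,1\}$. Fix one of these three values. The scores are then affine functions of the other $L=d-1$ coordinates.

Choose one witness point for each configuration that occurs. Number the latent values $0,\dots,m-1$ and subtract $\delta z$ from the score of value $z$. For small $\delta>0$, each configuration consists of strict maximizers at its witness. Distinct configurations thus give distinct linear regions of the vector of the $n$ maximum scores.

Montúfar et al. [10] prove that a map on $\mathbb R^L$ with $n$ components, each a maximum of $m$ affine functions, has at most $\sum_{j\le L}\binom nj(m-1)^j$ linear regions. This is at most $\sum_{j\le L}\binom{n(m-1)}j\le(3\kappa)^L$. Summing over the three values of $w_d$ completes the proof. ∎

## C. $k$-means Clustering

We first approximate the fields. We then tune the exact fields at all scheduled flips, and finally check that every other reassignment is expensive.

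Throughout, $Q_i(0)=P_0$ and $\|Q_i(p)-P_{\operatorname{ht}(p)}\|_\infty\le10^{-4}$, so $\|q_{ij}\|\le0.09$. The constants $h_{ij}$ of the conveyor points will be $O(M)$. For the relays we fix
$$h_{R_i}=\rho_R\cdot P_0,\quad h_{K_i}=\rho_K\cdot P_0+3\quad(i\ge1),\qquad h_{R_0}=10,\quad h_{K_0}=-10 .$$
Constants in $O(\cdot)$ are independent of $L$, $M$ and $C_0$.

### C.1 Approximate Fields

For $1\le i\le L$, put
$$V_i=Q_i(p_i)-P_0-(1-\sigma_i)\rho_R-(1-\tau_i)\rho_K,$$
and define
$$\psi^0_{ij}=h_{ij}+(2\sigma_{i-1}+\tau_{i-1})r-(\sigma_{i-1}+\tau_{i-1})\,q_{ij}\cdot e_1+p_ir^2+q_{ij}\cdot V_i, \tag{6}$$
$$\psi^0_{R_i}=\rho_R\cdot Q_i(p_i)-8+5\sigma_i+3\tau_i,\qquad \psi^0_{K_i}=\rho_K\cdot Q_i(p_i)-2+3\sigma_i+2\tau_i . \tag{7}$$
Also put $\psi^0_{R_0}=7$ and $\psi^0_{K_0}=-12$.

**Lemma 3.** *Every switch satisfies $\psi_x=\psi_x^0+O(1/C_0)$. Moreover, let $1\le i<L$. If two states agree in $p_i,\sigma_i,\tau_i$, and $p_{i+1}$ is larger in the second, then $\psi_{K_i}$ is larger in the second by at least $0.8\,\theta^{-2}$.*

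*Proof.* Suppose that the cluster of an anchor $Z$ contains $N_Z$ copies of $Z$ and $n_Z\le M+2$ switches. Let $S_Z$ be the sum of $x'-Z$ over these switches $x'$. Then $\mu_Z=Z+S_Z/(N_Z+n_Z)$.

For a switch $x$ of gadget $i$, expanding (5) gives $\psi_x=h_x-E_X+E_Y$, where
$$E_Z=\frac N{\ell_i^2}\Big(\frac{(x-Z)\cdot S_Z}{N_Z+n_Z}-\frac{\|S_Z\|^2}{2(N_Z+n_Z)^2}\Big).$$

Let $\bar S_Z$ denote the corresponding sum over base points. From the construction,
$$\bar S_{B_i}=-\ell_i(p_irf_i+V_i),$$
$$\bar S_{A_i}=-\theta\ell_i\big[\sigma_{i-1}(e_1+2f_i)+\tau_{i-1}(e_1+f_i)\big]+\ell_i\sum_{j>p_i}(rf_i-q_{ij}).$$
Here $p_0=0$, $V_0=-\rho_K$, and the last sum is empty for $i=L+1$.

For $Z\in\{X,Y\}$ we have $\|x-Z\|=O(\ell_i)$ and $(N/N_Z)\|S_Z\|=O(M\ell_i)$. Passing to base points changes $x$ by $O(M\ell_i/N)$ and changes $(N/N_Z)S_Z$ by $O(M^2\ell_i/N)$. Consequently,
$$E_Z=\frac N{N_Z\ell_i^2}(\bar x-Z)\cdot\bar S_Z+O(M^2/N),\qquad\text{where}\quad \frac{M^2}N=\frac{\theta^{-2}}{C_0^2}. \tag{8}$$

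For $x_{ij}$ we have $\bar x-B_i=-\ell_i(rf_i+q_{ij})$ and $\bar x-A_i=\ell_i(rf_i-q_{ij})$. The main term of $E_{B_i}$ gives the last two terms of (6). The main term of $-E_{A_i}$ gives the two terms involving $\sigma_{i-1},\tau_{i-1}$, with an error of $O(M/\theta)$.

For a relay, the main term of $-E_{B_i}$ is $\rho_R\cdot V_i$ or $\rho_K\cdot V_i$, and $E_{A_{i+1}}=O(1/\theta)$. This gives (7) and the values for $i=0$.

Finally, $\bar K_i-A_{i+1}=-\ell_i(e_1+f_{i+1})$. So the main terms in (8) for $K_i$ depend on $p_{i+1}$ only through
$$-\theta^{-2}\sum_{j>p_{i+1}}(r-e_1\cdot q_{i+1,j}).$$
Each summand is at least $0.9$. The second claim follows for large $C_0$. ∎

### C.2 Tuning the Gains

Put $\delta_i=\theta^{2(i-L)-3}$, so that $\delta_i\le\theta^{-3}$ for $i\le L$.

**Lemma 4.** *For large $C_0$, the $h_{ij}$ and $Q_i(p)$ can be chosen so that, just before each scheduled flip in gadget $i$, the exact field of the flipping switch is $\delta_i$ if it is off and $-\delta_i$ if it is on.*

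*Proof.* **Equations.** The exact field of a switch depends only on the contents of its two clusters. For $x_{ij}$ these are determined by $(\sigma_{i-1},\tau_{i-1},p_i,\sigma_i,\tau_i)$. This tuple equals
$$(1,0,j-1,\sigma^+,\sigma^+)\ \text{ when $x_{ij}$ turns on},\qquad(0,1,j,\sigma^-,\sigma^-)\ \text{ when it turns off}, \tag{9}$$
where $\sigma^\pm$ depend only on $j$. On an outer edge, $\sigma^+=\sigma^-$. A middle edge is climbed with both relays off and descended with both relays on. Thus each conveyor point gives two equations.

For a relay, the two clusters are determined by $(p_i,\sigma_i,\tau_i,p_{i+1})$, with the last entry omitted if $i=L$. At a given gate, this tuple is the same whenever $R_i$ flips, and likewise for $K_i$. Thus each gate gives two equations.

**Unknowns.** The *nominal* parameters are $Q_i(p)=P_{\operatorname{ht}(p)}$, together with the values $h_{ij}=O(M)$ that make (6) vanish when $x_{ij}$ turns on.

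We vary all the $h_{ij}$, and those $Q_i(p)$ for which $p$ is odd or a gate. Gates are even positions, so there are exactly as many scalar unknowns as equations. Let $\xi$ be the vector of deviations from the nominal parameters. Let $\Psi(\xi)$ list the exact fields in the equations, and let $\Psi^0(\xi)$ list their approximations.

**The nominal solution.** We claim that $\Psi^0(0)=0$. We have $P_2=0$, $\rho_R\cdot P_{H-2}=8$ and $\rho_K\cdot P_{H-2}=-1$. Substituting in (7) shows that the approximate field vanishes at all four kinds of relay flip.

For $x_{ij}$, let $\hat q_{ij}=\pm q_{ij}$ be its step oriented toward greater height. By (6), (9) and $r-r^2=\beta^2$, its approximate field on turning on minus that on turning off is
$$D_{ij}=\beta^2-\|\hat q_{ij}\|^2-\begin{cases}\hat q_{ij}\cdot\rho&\text{on a middle edge,}\\0&\text{on an outer edge.}\end{cases} \tag{10}$$
At $\xi=0$ the vector $\hat q_{ij}$ is a ladder edge, so $D_{ij}=0$ by (3). This proves the claim.

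**The Jacobian.** Let $\mathcal J$ be the Jacobian of $\Psi^0$ at $0$. Each component of $\Psi^0$ is a polynomial of degree at most two in a bounded number of coordinates of $\xi$, with bounded coefficients. Hence
$$\|\Psi^0(\xi)-\mathcal J\xi\|_\infty=O(\|\xi\|_\infty^2).$$

A system $\mathcal J\xi=y$ can be solved in three stages.

1. The two equations of a gate $p$ involve only $Q_i(p)$. Their gradients $\rho_R$ and $\rho_K$ are independent, so they determine its deviation.

2. Let $p$ be odd, with height $a$. Apart from gate variables, $D_{ip}$ and $D_{i,p+1}$ involve only $Q_i(p)$. The edges $\gamma_a,\gamma_{a+1}$ are both outer or both middle. Up to signs, the two gradients are $(2\beta,0)$ and $(0,2\beta)$ in the first case, and $2\bar\gamma+\rho\pm2\omega$ in the second. In both cases they are independent, so they determine the deviation of $Q_i(p)$.

3. The equation for turning $x_{ij}$ on now determines the deviation of $h_{ij}$, which has coefficient one.

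Each stage inverts matrices from a fixed finite set, and each unknown depends on a bounded number of earlier ones. So $\mathcal J$ is invertible and $\|\mathcal J^{-1}\|_{\infty\to\infty}=O(1)$, uniformly in $L$ and $M$.

**The exact solution.** Let $\delta$ be the vector of targets $\pm\delta_i$, and consider the continuous map
$$\xi\mapsto\xi-\mathcal J^{-1}(\Psi(\xi)-\delta).$$
By Lemma 3, it sends the cube $\|\xi\|_\infty\le\zeta$ into a cube of radius $O(\zeta^2+1/C_0)$. Choose a sufficiently small absolute constant $\zeta\le10^{-4}$, and then a sufficiently large $C_0$. The cube is then mapped into itself. Brouwer's theorem [11] gives a fixed point, and at that point $\Psi(\xi)=\delta$. ∎

We fix these parameters from now on.

### C.3 All Other Changes Are Expensive

**Lemma 5.** *In every state of the schedule, each switch other than the next one to flip has field at most $-\theta^{-2}/2$ if it is off, and at least $\theta^{-2}/2$ if it is on.*

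*Proof.* By Lemma 3, a margin of constant size in $\psi^0$ suffices when $C_0$ is large. This settles $R_0$ and $K_0$.

**Relays.** For $i\ge1$ we use (4) and (7), and distinguish the four values of $(\sigma_i,\tau_i)$.

- *State $(0,0)$.* We have $\psi^0_{K_i}\le-1.8$. Unless $R_i$ is next, the height is below $H-2$, and so $\psi^0_{R_i}\le-0.004$.
- *State $(1,1)$.* We have $\psi^0_{K_i}\ge1.8$. Unless $R_i$ is next, the height is above $2$, and so $\psi^0_{R_i}\ge0.004$.
- *State $(1,0)$.* The height is $H-2$, so $\psi^0_{R_i}\ge4$. Unless $K_i$ is next, we have $i<L$ and $p_{i+1}<M$. Its exact field will be $\delta_i$ when $p_{i+1}$ reaches $M$. By Lemma 3, its present field is at most $\delta_i-0.8\theta^{-2}$.
- *State $(0,1)$.* The height is $2$, so $\psi^0_{R_i}\le-4$. Unless $K_i$ is next, we have $i<L$ and $p_{i+1}>0$. In the same way, its field is at least $-\delta_i+0.8\theta^{-2}$.

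Since $\delta_i\le\theta^{-3}$, all these margins are large enough.

**Conveyor points that are off.** Let $j>p_i$, and suppose that $x_{ij}$ is not next. Compare (6) with its value in the first state of (9), where the exact field is $\delta_i$. Since $p_i<M$, the parent relays are not in state $(1,1)$. The difference has three parts.

- The parent relays contribute $0$ in state $(1,0)$, and at most $-0.9$ otherwise.
- The position contributes $-\sum_{l=p_i+1}^{j-1}(r^2+q_{ij}\cdot q_{il})$. This is $0$ if $j=p_i+1$, and at most $-0.9$ otherwise.
- The relays of gadget $i$ contribute
$$q_{ij}\cdot\big[(\sigma_i-\sigma^+)\rho_R+(\tau_i-\sigma^+)\rho_K\big], \tag{11}$$
which has absolute value at most $0.09(\sqrt5+\sqrt2)<0.4$.

So the difference is at most $-0.5$, unless the parent relays are in state $(1,0)$ and $j=p_i+1$.

In that case, conveyor $i$ is in a forward pass and is waiting for a call to finish. There are two possibilities:

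- The height is $H-2$. Then $q_{ij}$ is nominally $\gamma_{H-1}$, with $\sigma^+=1$ and $\tau_i=0$.
- The height is $2$. Then $q_{ij}$ is nominally $-\gamma_2$, with $\sigma^+=0$ and $\tau_i=1$.

Outer edges have inner product at least $\beta$ with both $\rho_R$ and $\rho_K$. Hence (11) is at most $-0.08$. In all cases, $\psi_{ij}\le\delta_i-0.08+O(1/C_0)$.

**Conveyor points that are on.** Let $j\le p_i$, and suppose that $x_{ij}$ is not next. Compare with the second state of (9). Since $p_i>0$, the parent relays are not in state $(0,0)$.

The parent relays contribute $0$ in state $(0,1)$, and at least $0.9$ otherwise. The position contributes $0$ if $j=p_i$, and at least $0.9$ otherwise. The third part is (11) with $\sigma^-$ in place of $\sigma^+$.

The difference is therefore at least $0.5$, unless $j=p_i$ and conveyor $i$ is waiting during a backward pass. Then either $q_{ij}$ is nominally $-\gamma_{H-1}$ with $\sigma^-=1$ and $\tau_i=0$, or it is nominally $\gamma_2$ with $\sigma^-=0$ and $\tau_i=1$. In both cases the third part is at least $0.08$. Thus $\psi_{ij}\ge-\delta_i+0.08-O(1/C_0)$. ∎

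Call an anchor *foreign* to a data point if the point is neither a copy of it nor a switch that has it as $X$ or $Y$.

**Lemma 6.** *In every state of the schedule, assigning a point to the cluster of a foreign anchor raises the bound at the current centroids by at least $\ell_L^2/(2\theta)$.*

*Proof.* Reassignments involving the remote singleton clearly cost more than this. Let $x$ belong to gadget $i$, let the foreign anchor $Z$ belong to gadget $j$, and put $a=\min(i,j)\le L$.

First replace switches by their base points and centroids by their anchors. We show that the squared distance then increases by at least $\ell_a^2/\theta$.

Suppose that $j<i$. Then $x$ and its own anchors lie within $O(\ell_{j+1})$ of $A_{j+1}$, while $\|Z-A_{j+1}\|\ge2\ell_j$. The increase is at least $\ell_j^2$.

Suppose that $j\ge i$. Then $Z$ is $A_i$ or $B_i$, or lies within $O(\ell_{i+1})$ of $A_{i+1}$. There are four cases.

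- If $x$ is a copy of an anchor, the increase is at least $\ell_i^2$.
- If $x$ is a conveyor point with step $q$, then $\|\bar x-A_{i+1}\|^2-\|\bar x-B_i\|^2=4\ell_i^2(1+q\cdot e_1)$. The increase is again at least $\ell_i^2$.
- If $x$ is a relay and $Z=A_i$, the increase is $4r^2\ell_i^2$.
- If $x$ is a relay and $Z$ comes after $A_{i+1}$ in the chain, then $Z-A_{i+1}$ has nonnegative coordinates, and its coordinate along $f_{i+1}$ is at least $2r\ell_{i+1}$. Also, $A_{i+1}-\bar x$ is $\ell_i(e_1+f_{i+1})$ or $\ell_i(e_1+2f_{i+1})$. The increase is at least $2(A_{i+1}-\bar x)\cdot(Z-A_{i+1})\ge4r\ell_i^2/\theta$.

All distances involved are $O(\ell_a)$. Restoring the true points and centroids moves each of them by $O(M\ell_a/N)$. This changes the increase by $O(\ell_a^2\theta^{-3})$, which proves the lemma. ∎

*Proof of Theorem 3.* Every cluster is nonempty throughout the schedule, so each bound has the vector of centroids as its unique minimizer.

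By (5) and Lemma 4, every scheduled flip gains exactly
$$G=\frac{2\delta_i\ell_i^2}N=2\theta^{-2L-7}.$$
By Lemmas 5 and 6, every other single change costs at least $\theta^{-2}\ell_L^2/N=\theta G/2$. This includes all changes to the final state. So the hypotheses of Lemma 1 hold.

**Integer coordinates.** The instance has diameter $O(1)$. Moving each point by at most $\varsigma\le1$ therefore changes each gain and each cost by $O(\varsigma)$. Round all points to a grid of mesh $c'G$, for a small absolute constant $c'$. The gains now lie in $[G/2,3G/2]$, and all costs still exceed $3G/2$.

Rescale the mesh to $1$. The points become integral, with $O(L\log\theta)=O(k\log n)$ bits per coordinate, and all gains become at least $1$. By Lemma 1, the run is forced at tolerance $1$.

**Length of the run.** A pass makes $2J$ calls, so
$$T\ge M(2J)^{L-1}\ge(2J)^L .$$
The number of points is $O(k\theta^5)$, which is at most $CkJ^5$ for an absolute constant $C$. Given $n\ge Ck$, choose $J=\lfloor(n/(Ck))^{1/5}\rfloor\ge1$. Then there are at most $n$ points, and $2J\ge(n/(Ck))^{1/5}$. Since $L=\lfloor k/2\rfloor-1$, the theorem follows. ∎
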